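# A PASSIVE SECOND TRACK CANNOT ACCELERATE ADAM: WORST-CASE LOWER BOUNDS FOR ALL CONSTANT HYPER-PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The STNAdam algorithm runs Adam on one track and returns a second, Nesterov-type track. The second track reads the gradients of the first but never affects where they are evaluated. We determine how much any such track can gain in the worst case. We consider bias-corrected Adam with exact gradients and arbitrary constant hyper-parameters, which may depend on the horizon $N$, followed by an arbitrary randomized output rule.

On smooth convex functions, the best achievable objective error is $\Theta(1/N)$. On convex classes with Kurdyka-Łojasiewicz exponent $\vartheta\in(\frac12,1)$ and a sufficiently large condition number $\kappa$, the best achievable distance to the minimizers is $\Theta(N^{-(1-\vartheta)/(2\vartheta-1)})$. This is the exponent stated for STNAdam, and it is half of what restarted Nesterov acceleration attains. For $\vartheta=\frac12$ and relative accuracy $\delta\le\kappa^{-4}$, the complexity is $\Theta(\kappa\log(1/\delta))$. The bounds hold in dimension $2N+2$ for the norm version of Adam used by STNAdam, and in sufficiently large dimension for coordinatewise Adam. The main construction is a non-convergent Adam trajectory whose gradient norm is exactly constant, for every momentum parameter.

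## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) combines two mechanisms that can outperform gradient descent. With momentum close to one, it attains the accelerated linear rate near a nondegenerate minimizer (Dereich et al., 2025). Through normalization, it can converge linearly on degenerate polynomials where gradient descent is sublinear (Bai et al., 2026).

The STNAdam paper (Anonymous, n.d.) adds a third mechanism, a second sequence of iterates that applies a Nesterov correction to Adam's gradients. Under the Kurdyka-Łojasiewicz (KŁ) property with exponent $\vartheta$, its Theorem 2 states a linear rate for $\vartheta=\frac12$ and the rate $N^{-(1-\vartheta)/(2\vartheta-1)}$ for $\vartheta>\frac12$. Gradient descent has the same rates. We ask whether a better tuning, or a better second track, could improve them.

In STNAdam, information passes only from the first track to the second. We can therefore study all possible second tracks at once, as functions of the record of the first. For a lower bound it suffices to treat the convex, unregularized problem

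$$\min_{x\in\mathbb R^d} f(x).\tag{1}$$

Let $\mathcal F(L,R)$ be the class of convex functions with $L$-Lipschitz gradient whose solution set $X^*$ lies within distance $R$ of the starting point. Write $f^*$ for the minimum value. For $p\ge2$, let $\mathcal F_p(L,R,\kappa)$ be the subclass satisfying

$$f(x)-f^*\ge\frac{LR^2}{\kappa}\Big(\frac{\operatorname{dist}(x,X^*)}{R}\Big)^p\qquad\text{whenever }\operatorname{dist}(x,X^*)\le R.\tag{2}$$

Convexity gives $f(x)-f^*\le\|\nabla f(x)\|\operatorname{dist}(x,X^*)$. Hence (2) implies the KŁ inequality with $\vartheta=1-1/p$, for which $\frac{1-\vartheta}{2\vartheta-1}=\frac1{p-2}$.

### 1.1 RELATED WORK

**Momentum methods**: The closest result is that of Goujaud et al. (2025). Extending an example of Lessard et al. (2016), they showed that every constant tuning of the heavy-ball method is either slow on a quadratic or cycles on a smooth strongly convex function. Hernanz (2026) sharpened the constant in the resulting rate. These results concern non-adaptive steps and the asymptotic behavior of the iterates, and the cycles start from a freely chosen pair of points. Our division into small and large steps follows Goujaud et al., and our trajectory is inspired by their roots-of-unity cycles. For predetermined heavy-ball schedules, Ma & Zhang (2026) proved the last-iterate bound $\Omega(N^{-(1+\sqrt5)/2}/\log N)$. Their model excludes adaptive steps and processed outputs.

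**Adaptive methods**: Reddi et al. (2018) and Bock & Weiß (2019) gave examples in which Adam fails to converge. Such examples do not limit a second track, which may recover the minimizer from an oscillating trajectory. Vaswani et al. (2026) proved an $\Omega(1/N)$ bound for momentum methods whose effective steps are bounded, nonincreasing and independent of $N$. Adam with arbitrary tuning does not meet these conditions.

**Output rules**: Offline extrapolation accelerates gradient descent on quadratics (Scieur et al., 2016). On smooth convex functions, Luner & Grimmer (2024) showed that averaging does not help gradient descent with common stepsizes, while extrapolation gives a lower-order gain. Liu (2026) bounded the gain in gradient norm from any deterministic post-processing of gradient descent with a constant step in $(0,2/L)$. Like that paper, we use the classical device of two indistinguishable functions (Nemirovski & Yudin, 1983). We also use the Huber example of Drori & Teboulle (2014) and the interpolation viewpoint of Taylor et al. (2017).

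### 1.2 OUR CONTRIBUTIONS

All results concern bias-corrected Adam with exact gradients and constant hyper-parameters, in a dimension that grows with $N$. On $\mathcal F_p$ we assume that $\kappa/p$ exceeds an absolute constant.

(i) **Sharp rates for every tuning and every second track**: We prove the lower bounds $\Omega(LR^2/N)$ on $\mathcal F$ and $\Omega(R\min\{1,(\kappa/N)^{1/(p-2)}\})$ on $\mathcal F_p$ for $p>2$. Both are tight. For $p=2$ we obtain $R\kappa^{-3}e^{-O(N/\kappa)}$ up to a constant factor, which is tight in the order of the exponent. The constants do not depend on the hyper-parameters, even when the momentum tends to one with $N$.

(ii) **A trajectory of constant gradient norm**: Once the effective step exceeds an absolute multiple of $1/L$, we construct a non-convergent trajectory from Adam's own initialization. Its gradient norm is constant, so the second-moment parameter has no effect on it. For the norm version, this also gives an error floor that depends on neither the momentum nor $N$.

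(iii) **Coordinatewise Adam**: The bounds in (i) hold for the original coordinatewise method, even when its tuning depends on the dimension.

Section 2 defines the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix. They use no result of the STNAdam paper.

## 2 THE TWO-TRACK MODEL

Fix $\alpha>0$, $\varepsilon\ge0$ and $\mu,\nu\in[0,1]$, and write $g^k=\nabla f(x^k)$. Table 1 gives the bias-corrected moments as weighted averages, with $0^0=1$.

Table 1: The two versions of Adam. All sums run over $0\le j\le k$.

| Quantity | Norm version | Coordinatewise version |
|---|---|---|
| Momentum | $m^k=\sum\mu^{k-j}g^j/\sum\mu^j$ | the same |
| Second moment | $v^k=\sum\nu^{k-j}\Vert g^j\Vert^2/\sum\nu^j$ | $v_i^k=\sum\nu^{k-j}(g_i^j)^2/\sum\nu^j$ |
| Update | $x^{k+1}=x^k-\alpha m^k/(\sqrt{v^k}+\varepsilon)$ | $x_i^{k+1}=x_i^k-\alpha m_i^k/(\sqrt{v_i^k}+\varepsilon)$ |

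A coordinate whose denominator vanishes does not move.

---

**Algorithm 1** Adam with an arbitrary passive second track

**Input**: $x^0$, $N$, $(\alpha,\mu,\nu,\varepsilon)$, and a possibly randomized measurable map $\mathcal T$.

1. For $k=0,\dots,N-1$, evaluate $f(x^k)$ and $g^k$, and compute $x^{k+1}$ by Table 1.
2. Set $\widetilde x=\mathcal T\big((x^k,f(x^k),g^k)_{k<N}\big)$.

**Output**: $\widetilde x$.

---

**Remark 1.** (i) The hyper-parameters and $\mathcal T$ may depend on $N,d,L,R,p,\kappa$. The output need not lie in the span of the gradients.

(ii) STNAdam is an instance of the norm version when its regularizer is zero and all summands of its finite sum equal $f$. The SGD, SVRG and SARAH estimators are then exact, as is SAGA with a full batch. The extrapolation point, the Nesterov correction and the randomly selected parameters of STNAdam all belong to $\mathcal T$.

Put $w_k=(1+\mu+\dots+\mu^k)^{-1}$ and $a_{kj}=\mu^{k-j}w_k$. Then $w_0=1$ and

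$$m^k=(1-w_k)m^{k-1}+w_kg^k=\sum_{j\le k}a_{kj}g^j,\qquad w_k\le w_{k-1}\le(1+2w_k)w_k.\tag{3}$$

The inequalities hold for $k\ge1$ because $0\le1/w_k-1/w_{k-1}\le1$, which also gives $w_{k-1}\le2w_k$.

The *response* of a sequence of vectors $(u_k)$ is

$$\xi_k=-\sum_{j<k}c_{kj}u_j,\qquad c_{kj}=\sum_{i=j}^{k-1}a_{ij}.\tag{4}$$

If $g^k=Gu_k$ and $x^{k+1}=x^k-hm^k$, then $x^k=x^0+Gh\xi_k$. For $j<k\le N$ we have $c_{kj}\ge w_j\ge1/N$ and $\sum_{j<k}c_{kj}=k$.

## 3 LOWER-BOUND ANALYSIS

> **Step 1.** We construct unit gradients whose response is in convex position, with a margin independent of $\mu$ and $N$.

**Lemma 1.** [Trajectory of constant gradient norm] *There is an absolute constant $c_0\in(0,\frac12]$ with the following property. For every $N\ge1$ and $\mu\in[0,1]$, there are unit vectors $u_0,\dots,u_{N-1}\in\mathbb R^{2N}$, with response $(\xi_k)$, and a polytope $Q_0\ni0$ such that, for all $0\le j,k<N$:*

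(i) *$\langle u_k,\xi_k-\xi_j\rangle\ge c_0\|u_k-u_j\|^2$ and $\langle u_k,\xi_k\rangle\ge c_0$, if $j,k\ge1$;*

(ii) *$\langle u_0,\xi_j\rangle\le0$;*

(iii) *$\langle u_k,\cdot\rangle\le0$ on $Q_0$, and $\operatorname{dist}(\xi_k,Q_0)\le1$.*

Define the absolute constants $H=6/c_0\ge12$ and $\kappa_0=32(H+3)^2$.

**Assumption 1.** *The class parameters satisfy $p\ge2$ and $\kappa\ge\kappa_0p$.*

> **Step 2.** We give a condition under which a trajectory does not determine the solution set.

In the remaining lemmas we normalize $L=R=1$. Let $\psi(t)=(2t)^p/\kappa$ on $[0,\frac12]$, continued by its tangent line for $t>\frac12$. Under Assumption 1, $\psi$ is convex, increasing and $1$-Lipschitz, and

$$\psi(t)\le\frac{(2t)^p}{\kappa},\qquad\psi(t)\le\frac{4p}{\kappa}\min\{t,t^2\}\qquad(t\ge0).\tag{5}$$

For $\rho>0$, call a sequence $(x^k,g^k)_{k<N}$ in $\mathbb R^n$ *$\rho$-ambiguous* if $\|x^0\|^2+\rho^2\le1$ and there are numbers $F_k$ and a polytope $Q\ni0$ with the following property. With $y^k=x^k-g^k$ and $P_k(y)=F_k+\langle g^k,y-y^k\rangle$, for all $j,k<N$,

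$$P_k(y^j)\le F_j,\qquad P_k\le0\text{ on }Q,\tag{6}$$

$$F_k\ge2\psi\big(\operatorname{dist}(y^k,Q)+\rho\big).\tag{7}$$

This property is preserved by decreasing $\rho$ and by linear isometric embeddings.

**Lemma 2.** [Indistinguishable pair] *Under Assumption 1, every $\rho$-ambiguous sequence yields coercive functions $f_+,f_-\in\mathcal F_p(1,1,\kappa)$ on $\mathbb R^{n+1}$, with starting point $(x^0,0)$ and minimum value $0$, such that:*

(i) *$f_+=f_-$ on the open ball of radius $\psi(\rho)/(1+\max_j\|g^j\|)$ about each $(x^k,0)$, and $\nabla f_\pm(x^k,0)=(g^k,0)$;*

(ii) *for every random point $\widetilde x$, one of the two functions satisfies $\mathbb E\operatorname{dist}(\widetilde x,X^*)\ge\rho$ and $\mathbb Ef(\widetilde x)\ge\psi(\rho/2)$.*

*The functions are semialgebraic when $p$ is rational.*

> **Step 3.** We find an ambiguous trajectory for every tuning.

Let $\varphi:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. A *$\varphi$-run* is a sequence $(x^k,g^k)_{k<N}$ with $g^k\ne0$ and $x^{k+1}=x^k-\varphi(\sqrt{v^k})m^k$, where $v^k$ is the scalar second moment. The norm version of Adam has $\varphi(t)=\alpha/(t+\varepsilon)$. The next two lemmas hold for every such $\varphi$ and all $\mu,\nu\in[0,1]$.

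**Lemma 3.** *Under Assumption 1, let $0<\rho\le\frac14$. There is a $\rho$-ambiguous $\varphi$-run in $\mathbb R^{2N+1}$ with $\|g^k\|\le\frac14$ if either*

$$\text{(a)}\ \ \psi(4\rho)\le\frac{\rho^2}{8HN}\qquad\text{or}\qquad\text{(b)}\ \ \varphi(\rho)\ge H.$$

**Lemma 4.** *Under Assumption 1 with $p=2$, put $\lambda=128/\kappa$, $\gamma=H\lambda$ and $\rho=\lambda\gamma^2e^{-19\gamma N}/16$. There is a $\rho$-ambiguous $\varphi$-run in $\mathbb R^{2N+1}$ with $\|g^k\|\le e^N$.*

> **Step 4.** We deduce the lower bounds for the norm version, and hence for STNAdam.

**Theorem 1.** *There are absolute constants $c,C>0$, and constants $c_p>0$ depending only on $p$, with the following property. Let $N\ge1$ and $d\ge2N+2$. Consider the norm version of Algorithm 1 on $\mathbb R^d$, with any hyper-parameters and any $\mathcal T$.*

(i) *Some $f\in\mathcal F(L,R)$ satisfies*
$$\mathbb Ef(\widetilde x)-f^*\ge cLR^2/N.$$

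*Under Assumption 1, each of the following holds for some $f\in\mathcal F_p(L,R,\kappa)$.*

(ii) *If $p>2$, then*
$$\mathbb E\operatorname{dist}(\widetilde x,X^*)\ge c_pR\min\big\{1,(\kappa/N)^{1/(p-2)}\big\}.$$

(iii) *If $p=2$, then*
$$\mathbb E\operatorname{dist}(\widetilde x,X^*)\ge cR\kappa^{-3}e^{-CN/\kappa}.$$
*For $N\le c\kappa$, the right side can be replaced by $R/4$.*

(iv) *For every $p\ge2$, $\mathbb E\operatorname{dist}(\widetilde x,X^*)\ge\min\{R/4,\ \alpha/H-\varepsilon/L\}$.*

*The functions can be taken coercive. They are semialgebraic in (i) and whenever $p$ is rational.*

> **Step 5.** We transfer the bounds to coordinatewise Adam and show that they are sharp.

**Theorem 2.** *Parts (i)–(iii) of Theorem 1 hold for the coordinatewise version, with any hyper-parameters and any $\mathcal T$, in every dimension $d\ge d_0$. Here $d_0$ depends only on $N$ in (i), and only on $N,p,\kappa$ in (ii) and (iii).*

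**Proposition 1.** [Matching upper bounds] *For either version, suitable hyper-parameters and the output $\widetilde x=x^N$ guarantee objective error at most $LR^2/N$ on $\mathcal F$. Under Assumption 1, they guarantee distance at most $C_pR\min\{1,(\kappa/N)^{1/(p-2)}\}$ on $\mathcal F_p$ for $p>2$, and at most $2R(1+2/\kappa)^{-N/2}$ for $p=2$.*

**Remark 2.** Methods that choose their queries freely do better on the same classes. Nesterov's method has objective error $O(LR^2/N^2)$. With restarts, it reaches distance $O(R(\kappa/N^2)^{1/(p-2)})$ for $p>2$, and it needs $O(\sqrt\kappa\log(1/\delta))$ gradients to reach distance $\delta R$ for $p=2$ (Nemirovskii & Nesterov, 1985; Roulet & d'Aspremont, 2020). By Theorem 1(iii), Algorithm 1 needs $\Omega(\kappa\log(1/\delta))$ gradients when $\kappa$ is large and $\delta\le\kappa^{-4}$.

## 4 CONCLUDING REMARKS

No constant tuning of Adam, followed by any passive second track, improves the worst-case order of gradient descent on these classes. In particular, the sublinear exponent stated for STNAdam cannot be improved in a bound whose constant depends only on $L,R,p,\kappa$. This remains true if the restriction $\mu<1/\sqrt2$ in that algorithm is removed.

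Our hard functions depend on the horizon and the tuning, so the results do not exclude faster asymptotic rates on an individual function. For $p=2$ they concern quadratic growth rather than strong convexity, and we have not optimized the factor $\kappa^{-3}$. Learning-rate schedules and fixed dimension are not covered.

# A APPENDIX

Section A.1 proves Lemmas 1–4. Sections A.2 and A.3 prove Theorems 1 and 2, and Section A.4 proves Proposition 1.

## A.1 LEMMAS NEEDED FOR THE LOWER BOUNDS

### Proof of Lemma 1

We place the iterates on a smooth curve, solve (3) for the gradients, and then equalize their norms. In this proof, $c_1,c_2>0$ and all $O(\cdot)$ constants are absolute. In particular, they do not depend on the number $B$ chosen below.

**The curve.** Fix a smooth function $\chi\ge0$ supported in $[0,1]$ with $\|\chi\|_{L^2}=1$. Let $X(s)=\chi(\cdot-s)\in L^2(\mathbb R)$. By Plancherel's theorem,

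$$K(t):=\langle X(s),X(s+t)\rangle=\int\cos(\omega t)S(\omega)\,d\omega,\qquad S=|\widehat\chi|^2/2\pi.$$

The function $K$ is even and nonnegative, and it vanishes for $|t|\ge1$. The density $S$ has finite moments of all orders. It is bounded below on $[-1,1]$, where $|\widehat\chi|\ge\cos(1)\int\chi$.

Put $M=\|X''(s)\|$, so that $M^2=\int\omega^4S$. For $0<\tau\le1$, define

$$Z_\tau(s)=\frac{2X(s)-X(s+\tau)-X(s-\tau)}{\tau^2}.$$

Taylor's formula and the evenness of $K$ give

$$Z_\tau(s)=-X''(s)+O(\tau^2),\qquad\langle Z_\tau(s),X'(s)\rangle=0.\tag{A.1}$$

We also have

$$c_1\tau^2\le M^2-\|Z_\tau(s)\|^2=O(\tau^2),\tag{A.2}$$

$$\langle Z_\tau(s),X(s)-X(s+t)\rangle\ge c_2\min\{1,t^2\}.\tag{A.3}$$

For (A.2), the middle expression equals $\tau^{-4}\int[(\omega\tau)^4-4(1-\cos\omega\tau)^2]S\,d\omega$. The function $x^4-4(1-\cos x)^2$ lies in $[0,x^6/6]$ for all $x$, and it is at least $x^6/15$ for $|x|\le1$.

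For (A.3), the left side equals $2\tau^{-2}\int(1-\cos\omega\tau)(1-\cos\omega t)S\,d\omega$. This is at least a positive constant times $\int_{-1}^1\omega^2(1-\cos\omega t)\,d\omega$. After division by $\min\{1,t^2\}$, the last integral is continuous and positive for $t\ne0$, with positive limits at $0$ and $\pm\infty$. It is therefore bounded below.

**The iterates.** Let $B\ge2$ be a large absolute constant, and set

$$\tau_k=\min\{1,\sqrt{Bw_k}\},\qquad s_0=0,\qquad s_{k+1}=s_k+\tau_k.$$

Define $\bar\xi_{-1}=\bar\xi_0=0$ and $\bar\xi_k=X(s_k)$ for $k\ge1$. Put

$$\bar u_k=\frac{(2-w_k)\bar\xi_k-\bar\xi_{k+1}-(1-w_k)\bar\xi_{k-1}}{w_k}.$$

Then $\bar\xi_k-\bar\xi_{k+1}=(1-w_k)(\bar\xi_{k-1}-\bar\xi_k)+w_k\bar u_k$. By (3), $(\bar\xi_k)$ is the response of $(\bar u_k)$. Since $\bar u_0=-\bar\xi_1$ and $K\ge0$, we have $\langle\bar u_0,\bar\xi_j\rangle\le0$ for all $j$.

For $j\ne k$, let $\Delta_{kj}=\min\{1,|s_k-s_j|\}$. As $(\tau_k)$ is nonincreasing, $\Delta_{kj}\ge\max\{\tau_k,\tau_j\}$. We claim that, for $B$ large enough,

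$$0\le B^2M^2-\|\bar u_k\|^2=O(B^2\tau_k^2)\qquad(k\ge0),\tag{A.4}$$

and that, for distinct $j,k\ge1$,

$$\langle\bar u_k,\bar\xi_k-\bar\xi_j\rangle\ge\Delta_{kj}^2,\qquad\langle\bar u_k,\bar\xi_k\rangle\ge1,\qquad\|\bar u_k-\bar u_j\|=O(B\Delta_{kj}).\tag{A.5}$$

*Indices with $\tau_k=1$.* These include $k=0$ and $k=1$, because $w_1\ge\frac12$. The vectors $\bar\xi_{k-1},\bar\xi_k,\bar\xi_{k+1}$ are pairwise orthogonal, and $w_k\ge1/B$. Thus $\|\bar u_k\|^2\le6B^2$. Since $6=\|Z_1(s)\|^2\le M^2$, (A.4) follows.

If also $k\ge1$, then $\bar\xi_k$ is orthogonal to every other $\bar\xi_j$. Hence $\langle\bar u_k,\bar\xi_k\rangle=(2-w_k)/w_k\ge1$, while $K\ge0$ gives $\langle\bar u_k,\bar\xi_j\rangle\le0$. This proves the first two parts of (A.5).

*Indices with $\tau_k<1$.* Here $k\ge2$. Write $s=s_k$, $\tau=\tau_k$, $\tau'=\tau_{k-1}$ and $w=w_k=\tau^2/B$. By (3), $\tau\le\tau'\le(1+w)\tau$. The definition of $\bar u_k$ gives

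$$\bar u_k=BZ_\tau(s)+E,\qquad E=\frac{X(s-\tau)-X(s-\tau')}{w}-\big(X(s)-X(s-\tau')\big).$$

By Taylor's formula,

$$E=\Big(\frac{\tau'-\tau}{w}-\tau'\Big)X'(s)+O(\tau^2).$$

Thus $\|E\|=O(\tau)$, and (A.1) gives $\langle Z_\tau(s),E\rangle=O(\tau^2)$. Consequently

$$\|\bar u_k\|^2=B^2\|Z_\tau(s)\|^2+O(B\tau^2).$$

For large $B$, the deficit $c_1B^2\tau^2$ supplied by (A.2) dominates the error term. This proves (A.4).

Next, $\|\bar\xi_k-\bar\xi_j\|=O(\Delta_{kj})$ and $\tau\le\Delta_{kj}$, so (A.3) gives

$$\langle\bar u_k,\bar\xi_k-\bar\xi_j\rangle\ge(c_2B-O(1))\Delta_{kj}^2.$$

Since $X(s+2)\perp Z_\tau(s)$, (A.3) with $t=2$ also gives $\langle\bar u_k,\bar\xi_k\rangle\ge c_2B-O(1)$. The first two parts of (A.5) follow for large $B$.

*The last part of (A.5).* If $\tau_k=1$ or $\tau_j=1$, then $\Delta_{kj}=1$, and (A.4) suffices. Otherwise $\bar u_k=-BX''(s_k)+O(B\tau_k)$, and likewise for $j$. The claim then follows from $\|X''(s_k)-X''(s_j)\|=O(\Delta_{kj})$.

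**Equalizing the norms.** Fix $B$. Embed the span of $\bar\xi_1,\dots,\bar\xi_N$ in $\mathbb R^N$, and let $e_0,\dots,e_{N-1}$ be the standard basis of a second copy of $\mathbb R^N$. Set

$$\beta_k=\Big(1-\frac{\|\bar u_k\|^2}{B^2M^2}\Big)^{1/2},\qquad u_k=\Big(\frac{\bar u_k}{BM},\ \beta_ke_k\Big).$$

By (A.4), these are unit vectors and $\beta_k=O(\tau_k)$. Hence $\|u_k-u_j\|=O(\Delta_{kj})$ for distinct $j,k\ge1$.

Their response is $\xi_k=(\bar\xi_k/(BM),\zeta_k)$, where $\zeta_k=-\sum_{j<k}c_{kj}\beta_je_j\in[-N,0]^N$. In particular, $\langle e_k,\zeta_k\rangle=0$ and $\langle e_k,\zeta_j\rangle\le0$. Therefore, for distinct $j,k\ge1$,

$$\langle u_k,\xi_k-\xi_j\rangle\ge\frac{\Delta_{kj}^2}{B^2M^2},\qquad\langle u_k,\xi_k\rangle\ge\frac1{B^2M^2},$$

and $\langle u_0,\xi_j\rangle\le0$ for all $j$. This proves (i) and (ii) for a small absolute constant $c_0$. Part (iii) holds with $Q_0=\{0\}\times[-N,0]^N$. ∎

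### Proof of Lemma 2

Let $Q_\pm=Q\times\{\pm\rho\}$. Regard $P=\max_kP_k$ as a function on $\mathbb R^{n+1}$ that ignores the last coordinate, and define

$$\Psi_\pm=\max\big\{P,\ \psi(\operatorname{dist}(\cdot,Q_\pm))\big\},\qquad f_\pm(x)=\min_y\Big\{\Psi_\pm(y)+\tfrac12\|y-x\|^2\Big\}.$$

By (6), the convex function $\Psi_\pm\ge0$ vanishes exactly on $Q_\pm$. Its Moreau envelope $f_\pm$ is convex, has a $1$-Lipschitz gradient, and has the same minimizers and minimum value. It is semialgebraic when $p$ is rational.

Let $D=\operatorname{dist}(x,Q_\pm)$. Every $y$ satisfies $\operatorname{dist}(y,Q_\pm)\ge D/2$ or $\|y-x\|\ge D/2$. By (5),

$$f_\pm(x)\ge\min\{\psi(D/2),D^2/8\}=\psi(D/2).\tag{A.6}$$

This proves (2) and coercivity. The initial distance is at most $(\|x^0\|^2+\rho^2)^{1/2}\le1$.

For (i), let $f_0$ be the Moreau envelope of $P$. By (6), $P(y^k,0)=F_k$ and $(g^k,0)\in\partial P(y^k,0)$. Thus $\operatorname{prox}_P(x^k,0)=(y^k,0)$ and $\nabla f_0(x^k,0)=(g^k,0)$.

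By (7), the function $P-\psi(\operatorname{dist}(\cdot,Q_\pm))$ is at least $\psi(\rho)$ at $(y^k,0)$. It is $(1+\max_j\|g^j\|)$-Lipschitz, and $\operatorname{prox}_P$ is nonexpansive. Hence $\Psi_\pm=P$ at $\operatorname{prox}_P(x)$ for every $x$ in the stated ball. Since $\Psi_\pm\ge P$ everywhere, $f_\pm=f_0$ on that ball.

For (ii), the distances from any point to $Q_+$ and $Q_-$ sum to at least $2\rho$. One of the two expected distances is therefore at least $\rho$. Now apply (A.6) and Jensen's inequality. ∎

### Proof of Lemma 3

We combine the trajectory of Lemma 1, at amplitude $G$, with a constant slope $\ell$ in one more coordinate. Put $\ell_0=\rho/(2HN)$, and choose $(G,\ell)$ by the first case that applies.

1. If $\varphi(\frac14)\ge H$, take $G=\frac14$ and $\ell=0$.
2. If (b) holds, take $G\in[\rho,\frac14)$ with $\varphi(G)=H$, and $\ell=0$.
3. If $\varphi(\ell_0)\le H$, take $G=0$ and $\ell=\ell_0$.
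4. Otherwise, choose $t\in(\ell_0,\frac14)$ with $\varphi(t)=H$, and take $G=(t^2-\ell_0^2)^{1/2}$ and $\ell=\ell_0$.

These choices exist by continuity. Let $h=\varphi((G^2+\ell^2)^{1/2})$. Then $h\ge H$ whenever $G>0$, and $h\le H$ in Cases 2–4. Hypothesis (a) holds in Cases 3 and 4. Define

$$g^k=(Gu_k,\ \ell),\qquad x^k=\big(G(2u_0+h\xi_k),\ \rho-kh\ell\big),\qquad Q=GhQ_0\times\{0\}.$$

All gradients have the same norm, so this is a $\varphi$-run for every $\nu$. Also $\|x^0\|^2+\rho^2=4G^2+2\rho^2\le1$.

We have $y^k=(GY_k,z_k)$, where

$$Y_k=2u_0+h\xi_k-u_k,\qquad z_k=\rho-(kh+1)\ell\in[\rho/2,\rho].$$

Set $V_0=1$ and $V_k=V:=c_0h/2$ for $k\ge1$, and take $F_k=G^2V_k+\ell z_k$.

**Verification of (6).** If $G=0$, every $P_k$ equals $\ell$ times the last coordinate, and (6) is immediate. Otherwise $V\ge3$, and

$$P_k(GY,z)=G^2\Pi_k(Y)+\ell z,\qquad\Pi_k(Y)=V_k+\langle u_k,Y-Y_k\rangle.$$

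It suffices to show that $\Pi_k(Y_j)\le V_j$ and that $\Pi_k\le0$ on $hQ_0$. For $j,k\ge1$, Lemma 1(i) gives

$$\Pi_k(Y_j)-V=-h\langle u_k,\xi_k-\xi_j\rangle+\tfrac12\|u_k-u_j\|^2\le0.$$

Since $Y_0=u_0$, we have $\Pi_0(Y)=\langle u_0,Y\rangle$. Lemma 1(ii) then gives $\Pi_0(Y_j)\le3\le V$ for $j\ge1$.

For $k\ge1$, Lemma 1(i) gives $\Pi_k(0)\le V-c_0h+3\le0$. Thus $\Pi_k(Y)\le\langle u_k,Y\rangle$ for every $k$. This yields $\Pi_k(Y_0)\le1$ and, by Lemma 1(iii), $\Pi_k\le0$ on $hQ_0$.

**Verification of (7).** Let $D_k=\operatorname{dist}(y^k,Q)+\rho$. Lemma 1(iii) gives

$$D_0\le G+2\rho,\qquad D_k\le(h+3)G+2\rho.$$

In Case 1, $D_0\le\frac34$ and $D_k\le h$. By (5) and Assumption 1,

$$2\psi(D_0)\le\frac{6p}\kappa\le\frac1{16}=F_0,\qquad2\psi(D_k)\le\frac{8ph}\kappa\le\frac{c_0h}{32}=F_k\quad(k\ge1).$$

In Cases 2–4, $F_k\ge G^2+\ell\rho/2$. Moreover, (5) and the definition of $\kappa_0$ give $2\psi(2(H+3)G)\le G^2$. This settles Case 2, where $D_k\le2(H+3)G$. In Cases 3 and 4, $D_k\le\max\{2(H+3)G,4\rho\}$, and (a) gives $2\psi(4\rho)\le\ell\rho/2$. ∎

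### Proof of Lemma 4

Assumption 1 gives $\gamma\le\frac18$. Put $b=\gamma^2e^{-19\gamma N}/16$, so that $\rho=\lambda b$. If $\varphi(\rho)\ge H$, apply Lemma 3(b). Assume from now on that $\varphi(\rho)<H$.

We run the method on a diagonal quadratic with one or two curvatures $\lambda_i\in[\lambda,2\lambda]$, starting every coordinate at $\frac12$. We prove by induction that $\|x^k\|\ge b$ for $k<N$. If this holds before time $k$, then the earlier gradients have norm at least $\rho$. The steps $h_j=\varphi(\sqrt{v^j})$ therefore satisfy $h_j\le H$ for $j<k$.

Each such step multiplies the running maximum of the absolute values of the coordinates by at most $1+2\gamma$. Hence, for $j\le k$,

$$|x_i^j|\le\tfrac12e^{2\gamma N},\qquad\|g^j\|,\ \|m^j\|\le2\lambda e^{2\gamma N}\le e^N.\tag{A.7}$$

**Case $1-\mu\ge4\gamma$.** Use one coordinate, with curvature $\lambda$. The inequality $0<m^j\le2\lambda x^j$ holds at $j=0$. If it holds at some $j<k$, then $x^{j+1}\ge(1-2\gamma)x^j$. With $w=w_{j+1}\ge1-\mu\ge4\gamma$, we obtain

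$$0<m^{j+1}\le\Big(\frac{2(1-w)}{1-2\gamma}+w\Big)\lambda x^{j+1}\le2\lambda x^{j+1}.$$

Thus $x^k\ge\frac12(1-2\gamma)^k\ge\frac12e^{-4\gamma N}\ge b$.

**Case $1-\mu<4\gamma$.** Put $\beta=e^{-4\gamma N}/\sqrt N$ and $\eta=\beta e^{-3\gamma N}$. Use two coordinates, with curvatures $\lambda$ and $\lambda(1+\eta)$. Since $\mu\ge e^{-8\gamma}$, we have $a_{k0}\ge\beta^2$.

Let $\Delta_j=\max_{i\le j}|x_1^i-x_2^i|$. Then $\Delta_0=0$, and (A.7) gives

$$\Delta_{j+1}\le(1+\gamma)\Delta_j+\tfrac12\gamma\eta e^{2\gamma N}\qquad(j<k).$$

Hence $\Delta_k\le\frac12\eta e^{3\gamma N}=\beta/2$. In particular, $x_1^jx_2^j\ge-\Delta_k^2/4\ge-\beta^2/16$ for all $j\le k$.

Now consider $J_j=\det(x^j,m^j)$. Because $x^j-x^{j-1}$ is parallel to $m^{j-1}$, (3) gives

$$J_j=(1-w_j)J_{j-1}+w_j\lambda\eta\,x_1^jx_2^j.$$

This identity of Christoffel–Darboux type does not involve the stepsizes. It yields

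$$J_k=\lambda\eta\sum_{j\le k}a_{kj}x_1^jx_2^j\ge\lambda\eta\Big(\frac{\beta^2}4-\frac{\beta^2}{16}\Big)\ge\frac{\lambda\eta\beta^2}{8}.$$

Using $J_k\le\|x^k\|\|m^k\|$, (A.7) and $\gamma N\le e^{\gamma N}$, we conclude that

$$\|x^k\|\ge\frac{e^{-17\gamma N}}{16N^{3/2}}\ge b.$$

**Ambiguity.** In either case, take $Q=\{0\}$ and $F_k=F(y^k)$, where $F(y)=\frac12\sum_i\frac{\lambda_i}{1-\lambda_i}y_i^2$. Since $\nabla F(y^k)=g^k$, the $P_k$ are tangent planes of $F$, and (6) holds. Since $\|y^k\|\le\|x^k\|$ and $\rho\le\|x^k\|$, (5) gives

$$2\psi(\|y^k\|+\rho)\le\frac{32}\kappa\|x^k\|^2=\frac\lambda4\|x^k\|^2\le F_k.$$

Finally, $\|x^0\|^2+\rho^2\le\frac12+\rho^2\le1$. ∎

## A.2 PROOF OF THEOREM 1 (NORM VERSION)

Replacing $f$ by $f(R\,\cdot)/(LR^2)$ reduces the problem to $L=R=1$. It replaces $(\alpha,\varepsilon)$ by $(\alpha/R,\varepsilon/(LR))$. By translation, we may choose the starting point.

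Take $\varphi(t)=\alpha/(t+\varepsilon)$, and embed a $\rho$-ambiguous $\varphi$-run in $\mathbb R^{d-1}$. By Lemma 2(i), Algorithm 1 produces the same record on $f_+$ and $f_-$. Its output therefore has the same law on both, and Lemma 2(ii) applies. It remains to choose $\rho$.

For (ii), take
$$\rho=\min\Big\{\frac14,\ \Big(\frac{\kappa}{8^{p+1}HN}\Big)^{1/(p-2)}\Big\}.$$
By (5), this satisfies Lemma 3(a).

For (iii), Lemma 4 gives the exponential bound. If $N\le\kappa/(512H)$, then $\rho=\frac14$ satisfies Lemma 3(a).

For (i), take $p=2$, $\kappa=512HN+2\kappa_0$ and $\rho=\frac14$. The expected objective error is at least $\psi(\frac18)=1/(16\kappa)$.

For (iv), there is nothing to prove unless $\rho=\min\{\frac14,\alpha/H-\varepsilon\}$ is positive. In that case $\varphi(\rho)\ge H$, and Lemma 3(b) applies. ∎

## A.3 PROOF OF THEOREM 2 (COORDINATEWISE VERSION)

Normalize $L=R=1$. Let $\rho\le\frac14$ be the value used in Section A.2 for the part under consideration. It depends only on $N,p,\kappa$.

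Put $\bar h=24N^3$. Let $n\ge(8N\bar h)^2$ be an integer, to be fixed in Case 3 in terms of $N,p,\kappa$ only. Set $D=4N^22^Nn$ and $d_0=D+1$. Unused coordinates are filled with zeros. In each case we find a pair from Lemma 2 on which coordinatewise Adam produces the same record.

**Case 1: $\alpha\le1/(4N)$.** Use one coordinate, with $x^0=\frac34$ and $g^k=\frac14$. Every step has length at most $\alpha$, so $y^k\in[\frac14,\frac12]$. Take $F_k=y^k/4$ and $Q=\{0\}$. Then (6) holds, and $2\psi(\frac34)\le6p/\kappa\le\frac1{16}\le F_k$. The run is $\frac14$-ambiguous.

**Case 2: $\alpha/(n^{-1/2}+\varepsilon)\ge\bar h$.** We use gradients whose entries all have the same absolute value. Index the $D$ coordinates by triples $(l,s,i)$, where $1\le l\le4N^2$, $s=(s_0,\dots,s_{N-1})\in\{\pm1\}^N$ and $1\le i\le n$. For $0\le k<N$, define unit vectors by

$$(u_k)_{l,s,i}=D^{-1/2}\begin{cases}-s_{k-1},&l=k,\\ s_k,&l\ne k.\end{cases}$$

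With $\eta=1/(4N^2)$, averaging over $s$ shows that $\langle u_j,u_k\rangle=-\eta$ if $|j-k|=1$, and $\langle u_j,u_k\rangle=0$ if $|j-k|\ge2$.

Let $(\xi_k)$ be the response of $(u_k)$, and put $b_k=\langle u_k,\xi_k\rangle$. By (4), $b_0=0$ and $b_k=\eta c_{k,k-1}\ge\eta/N$ for $k\ge1$. Moreover,

$$\langle u_j,\xi_k\rangle\le0\qquad(j\ne k).\tag{A.8}$$

Indeed, this inner product is zero for $j>k$, and it is at most $-1/N+\eta N$ for $j<k$.

Take $g^k=u_k/4$ and $x^0=u_0/2$. Every coordinate then has the same step $h=\alpha/(\frac14D^{-1/2}+\varepsilon)\ge\bar h$ at all times. Thus $y^k=\frac14(2u_0+h\xi_k-u_k)$, and $hb_k\ge6$ for $k\ge1$.

Set $F_k=\langle g^k,y^k\rangle$, so that $P_k=\langle g^k,\cdot\rangle$. Then $P_j(y^0)\le\frac1{16}=F_0$. For $k\ge1$ and $j\ne k$, (A.8) gives

$$P_j(y^k)\le\frac3{16}\le\frac{hb_k}{32}\le\frac{hb_k-3}{16}\le F_k.$$

The Gram matrix of $(u_k)$ has eigenvalues at least $1-2\eta\ge\frac12$. Hence the dual basis $(u_k^*)$ in their span satisfies $\|u_k^*\|\le2$. Define

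$$Q=\frac h4\operatorname{conv}\{\xi_k-b_ku_k^*:0\le k<N\}.$$

This polytope contains $0$, and (A.8) shows that every $P_j$ is nonpositive on it. Thus (6) holds.

Finally, $\operatorname{dist}(y^0,Q)+\frac14\le\frac12$, and $\operatorname{dist}(y^k,Q)+\frac14\le hb_k/2+1\le hb_k$ for $k\ge1$. Since $2\psi(t)\le8pt/\kappa\le t/32$, (7) follows. The run is $\frac14$-ambiguous.

**Case 3: neither of the above.** Here $n^{-1/2}\le1/(8N\bar h)\le\alpha/(2\bar h)$, so

$$\varepsilon>\frac\alpha{\bar h}-n^{-1/2}\ge\frac{\alpha}{2\bar h}\ge\frac1{8N\bar h},\qquad h:=\frac\alpha\varepsilon\le2\bar h.$$

Apply Lemma 3(a) or Lemma 4 with the constant function $\varphi\equiv h$. Embed the resulting $\rho$-ambiguous run isometrically in $\mathbb R^{(2N+1)n}$ by repeating each coordinate $n$ times and dividing by $\sqrt n$. Denote the embedded run, filled with zeros, by $(x^k,g^k)$. It still satisfies $x^{k+1}=x^k-hm^k$.

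Let $f_0,f_\pm$ be the functions from the proof of Lemma 2. Every gradient of $f_0$ lies in the convex hull of the $g^k$. It therefore has norm at most $e^N$ and entries of absolute value at most $e^N/\sqrt n$.

Let $(\widehat x^k)$ be the trajectory of coordinatewise Adam on $f_0$ from $x^0$. Each of its coordinate stepsizes differs from $h$ by at most $he^N/(\varepsilon\sqrt n)$. Since $\nabla f_0$ is $1$-Lipschitz, the discrepancy $E_k=\max_{j\le k}\|\widehat x^j-x^j\|$ satisfies

$$E_0=0,\qquad E_{k+1}\le(1+h)E_k+\frac{he^{2N}}{\varepsilon\sqrt n}.$$

The bounds on $h$ and $\varepsilon$ give $E_{N-1}\le C(N)/\sqrt n$, where $C(N)$ depends only on $N$. Fix $n$ so that this is less than $\psi(\rho)/(1+e^N)$. Every query $\widehat x^k$ then lies in an open ball on which $f_+=f_-=f_0$, so the records on $f_+$ and $f_-$ coincide.

In all three cases, Lemma 2(ii) gives the bounds of Section A.2. ∎

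## A.4 PROOF OF PROPOSITION 1 (UPPER BOUNDS)

Normalize $L=R=1$, and take $\mu=0$ and $\alpha=\varepsilon$. All stepsizes are at most $1$, so the first $N$ gradients have norm at most $2^N$. As $\varepsilon\to\infty$, the first $N$ steps therefore converge, uniformly over $\mathcal F(1,1)$, to those of gradient descent with step $1$.

For gradient descent, the objective is nonincreasing, and $d_k=\operatorname{dist}(x^k,X^*)$ satisfies the standard inequality

$$d_{k+1}^2+2\big(f(x^{k+1})-f^*\big)\le d_k^2.$$

Summing gives $f(x^N)-f^*\le1/(2N)$.

On $\mathcal F_p$ we obtain $d_{k+1}^2+2d_{k+1}^p/\kappa\le d_k^2$. For $p=2$, this gives $d_N\le(1+2/\kappa)^{-N/2}$. For $p>2$ and $r\le1$, at most $1+2^{p-1}\kappa r^{2-p}$ iterates have $d_k\in(r/2,r]$. If $d_N>0$, summing over dyadic $r\in[d_N,1]$ gives $N\le C_p'\kappa d_N^{2-p}$. Also $d_N\le1$. A sufficiently large $\varepsilon$ now gives the stated bounds. ∎
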